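# Limits of Task Space Tracking for Soft Manipulators: A Sharp Local Wiener-Algebra Threshold for Planar Cosserat Rods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft manipulator driven by bending moments can act on its shear and elongation waves only indirectly. We determine what this costs for the nonlinear planar Cosserat rod with unequal shear and axial stiffnesses, finite-energy states, and moments that are locally $L^2$ in time and $H^1$ in arc length. First, no tracking rate can be guaranteed. For every $C^2$ reference, input budget and rate, an arbitrarily small continuous change of the initial velocity defeats all inputs within the budget. Second, we find the exact local threshold at every smooth bent equilibrium under nonzero, moderate gravity, provided that the bending speed equals one of the two translational speeds, as in a homogeneous rod. Small multiples of a disturbance can be removed exponentially by a bounded input if and only if its wave with the unmatched speed has an absolutely convergent Fourier series. In the same setting, we determine the optimal regulation cost of each initial state up to constant factors, whenever this cost is small. The lower bounds use the bilinear Hilbert transform. The matching controller uses three-wave resonance and removes disturbances whose cost is infinite for the linearized rod.

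## I. Introduction

A soft manipulator deforms along its whole length, and the Cosserat-rod model describes this motion by three coupled families of waves: shear, elongation and bending. An actuator moment enters only the bending equation. Whether such an input can control the position of the whole body therefore depends on how the families exchange energy.

Zheng, Han and Lin [1] proposed using the cross-section angle as a virtual input for the translational equation. Their theorem asserts exponential tracking in the energy norm. It presupposes that an outer-loop equation is solvable, and it gives no estimate of the moment. This leaves open which disturbances can be removed exponentially by any controller, and at what cost.

Related nonlinear results use more actuation or a reduced model. Rodriguez and Leugering [2] obtain local exponential stability with boundary forces and moments. Thys et al. [3] prove controllability under full actuation. Even et al. [4] neglect shear and elongation.

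The closest results for actuation through the angle alone are linear. For Timoshenko and Bresse beams with angular damping, exponential decay is tied to equality of wave speeds, and smooth solutions otherwise decay polynomially [5], [6]. For coupled linear waves, unequal speeds shift the controllable Sobolev space [7]. Such results do not constrain a controller that exploits the nonlinearity. Two waves of the rod can resonate to produce a third at arbitrarily high frequency, as in nonlinear geometric optics [8].

In this work, we measure this effect exactly, for planar rods with unequal translational speeds and moments in $L^2_{\rm loc}(H^1)$. One wave family has a speed shared by no other. We show that the input can change its Fourier coefficients only by an absolutely summable sequence, that is, by an element of the Wiener algebra. This rules out every uniform tracking rate under every input budget (Theorem 1) and bounds the regulation cost from below (Theorem 2). A controller attains the bound locally at all smooth bent equilibria, under moderate nonzero gravity, when the other two speeds agree (Theorem 3). To our knowledge, neither the threshold nor the two-sided cost estimate has appeared before.

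The obstruction is in the spirit of Ball, Marsden and Slemrod [9], with a bilinear estimate in place of their compactness argument. The construction follows the power series method of Coron and Crépeau [10]. Beauchard and Marbach [11] used that method to recover infinitely many lost directions for a specially designed parabolic nonlinearity. Here the nonlinearity is the rod's own.

Section II sets up the model. Section III proves the lower bounds, and Section IV constructs the controller. Section V gives examples, and Section VI concludes.

## II. Modeling and Problem Statement

Let $p(s,t)\in\mathbb R^2$ be the centerline and $\theta(s,t)$ the cross-section angle, with $s\in[0,\ell]$. Let $R$ and $S$ be the rotations by $\theta$ and $\pi/2$, and set

$$\bar q=[0\ \ 1]^T,\quad K=\operatorname{diag}(c_1^2,c_2^2),\quad v=R^Tp_t,\quad \varepsilon=R^Tp_s-\bar q .$$

The planar model of [1] is

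$$p_{tt}=(RK\varepsilon)_s+g\bar q,\qquad \theta_{tt}=c_3^2\theta_{ss}-m_s+H(\varepsilon), \tag{1}$$

where $\mu>0$ and

$$H(\varepsilon)=\mu(K\varepsilon)^TS(\varepsilon+\bar q)=\mu\big[(c_2^2-c_1^2)\varepsilon_1\varepsilon_2-c_1^2\varepsilon_1\big].$$

The boundary conditions are $p=0$, $\theta=0$ at $s=0$, and $\varepsilon=0$, $c_3^2\theta_s=m$ at $s=\ell$. In the notation of [1], $K=K_3$, $c_3^2=K_4$, $\mu K=K_5$ and $m=m_c/(\rho J)$.

States have finite energy: $(p,\theta)\in H^1$ and $(p_t,\theta_t)\in L^2$. Inputs belong to $L^2_{\rm loc}([0,\infty);H^1(0,\ell))$. This class includes fluidic chambers with Lipschitz routing and locally square-integrable pressures. An input is *bounded* if $\sup_t\|m\|_{L^2(t,t+1;H^1)}<\infty$. We write $\|\cdot\|$ for $L^2$ norms and $L^1L^2$ for $L^1_tL^2_s$.

The constants $c_1,c_2,c_3>0$ are the shear, axial and bending speeds. **We assume $c_1\ne c_2$ throughout.** We can then write $\{1,2\}=\{u,r\}$ with $c_u\notin\{c_r,c_3\}$, and we call family $u$ *unmatched*. A homogeneous rod of an ordinary material has $c_2^2=c_3^2=E/\rho>c_1^2$, so its unmatched family is shear. The simulation in [1] has $c_1=c_3$, so its unmatched family is elongation.

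**Characteristic form.** In the body frame, (1) gives

$$\begin{aligned}v_t&=K\varepsilon_s-\theta_tSv+\theta_sSK\varepsilon+gR^T\bar q,\\ \varepsilon_t&=v_s-\theta_tS(\varepsilon+\bar q)+\theta_sSv.\end{aligned} \tag{2}$$

For $\sigma=\pm$, let $D_j^\sigma=\partial_t+\sigma c_j\partial_s$. Define $y_j^\sigma=v_j-\sigma c_j\varepsilon_j$ for $j=1,2$, and $y_3^\sigma=D_3^{-\sigma}\theta$. With $j'=3-j$,

$$\begin{aligned}D_j^\sigma y_j^\sigma&=Q(y,\theta)_j^\sigma-\mathbf 1_{j=1}\,\sigma c_1\theta_t+g(R^T\bar q)_j,\qquad j=1,2,\\ D_3^\sigma y_3^\sigma&=H(\varepsilon)-m_s,\end{aligned}\tag{3}$$

where

$$Q(y,\theta)_j^\sigma=\sum_{\tau=\pm}b_j^{\sigma\tau}\,y_{j'}^\tau D_{j'}^\tau\theta,\qquad b_j^{\sigma\tau}=\frac{(-1)^{j+1}}2\Big(1+\sigma\tau\frac{c_j}{c_{j'}}\Big).$$

The boundary conditions become

$$y_j^+=-y_j^-\ \text{ at }s=0,\qquad y_j^-=y_j^++\mathbf 1_{j=3}\,2m/c_3\ \text{ at }s=\ell. \tag{4}$$

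The factor $D_{j'}^\tau\theta$ is a combination of $y_3^\pm$, and it equals $y_3^{-\tau}$ if $c_{j'}=c_3$. Hence *every product in (3) has factors with different velocities*.

On a rectangle $\Omega=(0,\ell)\times(t_0,t_1)$, let $W_\lambda$ consist of the $f\in C([t_0,t_1];L^2)$ with finite norm

$$\|f\|_\lambda=\sup_t\|f(\cdot,t)\|+|\lambda|\big(\|f(0,\cdot)\|+\|f(\ell,\cdot)\|\big)+\|f_t+\lambda f_s\|_{L^1L^2}.$$

Multiplication by a smooth function preserves $W_\lambda$. Integration along characteristics gives compactly supported profiles such that

$$f=f_{\rm in}(s-\lambda t)+\int_{t_0}^tf_{t'}(s-\lambda t)\,dt',\qquad \|f_{\rm in}\|+\int_{t_0}^{t_1}\|f_{t'}\|\,dt'\le C\|f\|_\lambda. \tag{5}$$

Using $s-\lambda t$ and $s-\lambda't$ as coordinates, we obtain

$$\|fh\|_{L^2(\Omega)}\le C\|f\|_\lambda\|h\|_{\lambda'}\qquad(\lambda\ne\lambda'). \tag{6}$$

For $x=(x_1^\pm,x_2^\pm)$, and for an angle $\phi$ vanishing at $s=0$, put

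$$\|x\|_W=\sum_{j,\sigma}\|x_j^\sigma\|_{\sigma c_j},\qquad \|\phi\|_W=\sum_\sigma\|D_3^{-\sigma}\phi\|_{\sigma c_3}.$$

Solutions are understood in the class $y_j^\sigma\in W_{\sigma c_j}$, which contains all classical solutions. The following preliminary is an application of Tartar's method [12].

**Proposition 1.** *Every initial state and input determine a unique global solution. On bounded time intervals, the solution map into the wave norms is bounded and Lipschitz on bounded sets. For prescribed $\theta$, the linear system $D_j^\sigma x_j^\sigma=Q(x,\theta)_j^\sigma+G_j^\sigma$, $j=1,2$, with (4) has a unique solution, and*

$$\|x\|_W\le C\big(\|x(t_0)\|+\|G\|_{L^1L^2}\big), \tag{7}$$

*where $C$ depends only on bounds for $\|\theta\|_W$ and $t_1-t_0$.*

*Proof.* Consider an interval of length $h\le\min_j\ell/c_j$. For given right-hand sides, characteristics solve (3)–(4). They bound the wave norms by the $L^2$ norms of the initial state and of $m(\ell,\cdot)$, plus the $L^1L^2$ norms of the right-hand sides.

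Recover $\theta$ by integrating $\theta_s$. By (6), the actual right-hand sides are Lipschitz on bounded sets, from the wave norms to $L^1L^2$, with constant $O(h^{1/2})$. The contraction principle gives local existence, uniqueness and Lipschitz dependence, with $h$ determined by a bound on the data. Iteration gives (7).

For a global bound, take $w=(1,1,1/\mu)$ and $0<\gamma_0<\min_jc_j/\ell$, and set

$$\mathcal V=\int_0^\ell\sum_{j,\sigma}w_j\Big(1+\frac{\sigma\gamma_0s}{c_j}\Big)|y_j^\sigma|^2\,ds .$$

The integrand equals

$$2\big[|v|^2+\varepsilon^TK\varepsilon+(\theta_t^2+c_3^2\theta_s^2)/\mu\big]-4\gamma_0s\big[v^T\varepsilon+\theta_t\theta_s/\mu\big].$$

By (2) and $S^T=-S$, the cubic terms cancel in the time derivative of each bracket. By (4), the boundary contribution vanishes at $0$ and is at most $C|m(\ell,t)|^2$ at $\ell$. Thus $\dot{\mathcal V}\le C(1+\mathcal V+\|m\|_{H^1}^2)$. ∎

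**Equilibria and errors.** Every smooth $\theta^*(s)$ with $\theta^*(0)=0$ defines an equilibrium $p^*$ through

$$K\varepsilon^*=g(\ell-s)[\sin\theta^*\ \ \cos\theta^*]^T,\qquad m^*=c_3^2\theta_s^*-\int_s^\ell H(\varepsilon^*).$$

Let $\tilde p=p-p^*$, $\phi=\theta-\theta^*$, $\tilde m=m-m^*$, and $x_j=y_j-y_j^*$ for $j=1,2$. The error

$$\mathcal E=\|\tilde p_t\|+\|\tilde p_s\|+\|\phi_t\|+\|\phi_s\|$$

is equivalent to $\|x\|+\|\phi_t\|+\|\phi_s\|$. With $D=\operatorname{diag}(D_j^\sigma)$ and $Mx=Q(x,\theta^*)$, we have

$$\mathcal Lx:=Dx-Mx=F\phi+Q(x,\phi)+\Gamma(\phi). \tag{8}$$

Here $\Gamma(\phi)=O(\phi^2)$ is the Taylor remainder of the gravity term, and

$$(F\phi)_j^\sigma=Q(y^*,\phi)_j^\sigma-\mathbf 1_{j=1}\,\sigma c_1\phi_t+g\phi\,[\cos\theta^*\ \ {-\sin\theta^*}]_j .$$

For a real pair $z=(z^+,z^-)$ and $k\in\mathbb K=\frac\pi\ell(\mathbb Z+\frac12)$, define

$$\hat z(k)=\int_0^\ell\big(z^+e^{-iks}-z^-e^{iks}\big)\,ds.$$

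This identifies $L^2$ pairs with $\ell^2$ sequences satisfying $\hat z(-k)=\overline{\hat z(k)}$. In physical terms, $\hat y_j(k)=-2\int_0^\ell(iv_j\sin ks+c_j\varepsilon_j\cos ks)\,ds$ is a modal amplitude. Define the Sobolev space $\mathcal H$ and the Wiener space $\mathcal A$ by

$$\|z\|_{\mathcal H}^2=\sum_kk^2|\hat z(k)|^2,\qquad \|z\|_{\mathcal A}=\sum_k|\hat z(k)|.$$

Then $\mathcal H\subset\mathcal A\subset L^2$.

**Problem 1.** Decide which tracking rates can be guaranteed. At an equilibrium, find the states that can be regulated exponentially, and the least value of the cost

$$\mathcal J=\sum_{\nu=0}^\infty\mathcal J_\nu,\qquad \mathcal J_\nu=\mathcal E(\nu)+\|\tilde m\|_{L^2(\nu,\nu+1;H^1)}.$$

The answer will involve the quantity

$$\mathcal N=\mathcal E(0)+\inf\big\{\|z'\|_{\mathcal H}+\|z''\|_{\mathcal A}^{1/2}:\ x_u(0)=z'+z''\big\}, \tag{9}$$

which is finite exactly when $x_u(0)\in\mathcal A$.

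## III. Lower Bounds for Arbitrary Inputs

The bounds in this section hold for every input, including open-loop inputs chosen with full knowledge of the initial state.

Fix $c>0$ and let $I_k^\sigma f=\iint_\Omega f\,e^{ik(ct-\sigma s)}\,ds\,dt$. Suppose $(\partial_t+\sigma c\partial_s)z^\sigma=G^\sigma$, with the homogeneous conditions in (4). Since $\cos k\ell=0$, integration by parts gives

$$\big[e^{ickt}\hat z(k,t)\big]_{t_0}^{t_1}=I_k^+G^+-I_k^-G^-. \tag{10}$$

**Lemma 1.** *The following estimates are uniform over rectangles of bounded duration.*

*(a) If $\lambda\ne\sigma c$, then $\sum_kk^2|I_k^\sigma f|^2\le C\|f\|_\lambda^2$.*

*(b) If $\lambda,\lambda',\sigma c$ are distinct and nonzero, then $\sum_k|I_k^\sigma(fh)|\le C\|f\|_\lambda\|h\|_{\lambda'}$.*

*Proof.* (a) The operator $\partial_t+\lambda\partial_s$ multiplies the exponential by $ik(c-\sigma\lambda)$. Integrate by parts. Apply Bessel's inequality to each boundary term, and Bessel's and Minkowski's inequalities to the interior term.

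(b) Lacey and Thiele [13] proved that, for real $\alpha\ne0,-1$, the bilinear Hilbert transform

$$(f,h)\mapsto\mathrm{p.v.}\int f(x-y)h(x+\alpha y)\,\frac{dy}y$$

is bounded from $L^2(\mathbb R)\times L^2(\mathbb R)$ to $L^1(\mathbb R)$. Its Fourier multiplier is a constant times $\operatorname{sgn}(\xi-\alpha\eta)$. Adding the pointwise product and translating in frequency gives

$$\int_{\mathbb R}\Big|\iint_Pf(\xi)h(\eta)e^{ik(\xi+\eta)}d\xi\,d\eta\Big|\,dk\le C\|f\|\|h\| \tag{11}$$

for compactly supported $f,h$. Here $P$ is any half-plane whose edge is parallel to none of the lines $\xi=0$, $\eta=0$, $\xi+\eta=0$. The constant depends only on the direction of the edge.

By (5), it suffices to treat two profiles $f(s-\lambda t)$ and $h(s-\lambda't)$ on a subrectangle of $\Omega$. Choose nonzero multiples $\xi,\eta$ of their arguments with $\xi+\eta=ct-\sigma s$. The subrectangle becomes a parallelogram whose edges have admissible directions. Its indicator is a signed sum, over the four edges, of the indicator of the half-plane below the edge times the indicator of the edge's $\xi$-projection. The last factor can be absorbed into $f$. Hence (11) holds for the parallelogram.

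We have bounded $\Psi(k)=I_k^\sigma(fh)$ in $L^1(\mathbb R)$. This function is the Fourier transform of a function supported in an interval of bounded length. Therefore $|\Psi|\le|\Psi|*|\varphi|$ for a fixed Schwartz function $\varphi$. Summing over $\mathbb K$ proves (b). ∎

Take $c=c_u$. For a source $G$, let $\mathcal IG$ be the pair with coefficients $I_k^+G_u^+-I_k^-G_u^-$. The waves on the right of the $u$-equation travel at $\pm c_r$ or $\pm c_3$, while $\phi$ and $\Gamma(\phi)$ belong to $W_0$. Lemma 1 and $\|\phi\|_\infty\le C\|\phi\|_W$ give

$$\begin{aligned}\|\mathcal I(Mx)\|_{\mathcal H}&\le C\|x\|_W,\\ \|\mathcal I(F\phi)\|_{\mathcal H}&\le C\|\phi\|_W,\\ \|\mathcal IQ(x,\phi)\|_{\mathcal A}&\le C\|x\|_W\|\phi\|_W,\\ \|\mathcal I(\Gamma(\phi)-\Gamma(\psi))\|_{\mathcal H}&\le C(\|\phi\|_W+\|\psi\|_W)\|\phi-\psi\|_W.\end{aligned}\tag{12}$$

The same right-hand sides bound the $L^1L^2$ norms of the four sources.

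**Theorem 1.** *Let $c_1\neq c_2$. Fix a $C^2$ reference $p^*(s,t)$, a nondecreasing budget $U(t)<\infty$, a rate $\varrho(t)\to0$, an initial state, and $\delta>0$. One can add to the initial velocity a continuous function of supremum norm at most $\delta$ so that the following holds for some $t_*$. Every input with $\|m\|_{L^2(0,t;H^1)}\le U(t)$ for all $t$ yields*

$$\|p_t-p_t^*\|+\|p_s-p_s^*\|\ge\varrho(t)\qquad\text{for all }t\ge t_* .$$

*Proof.* Choose $t_\nu\uparrow\infty$ with $\varrho(t)\le4^{-\nu}$ for $t\ge t_\nu$. Let $y_u^\circ$ be the pair formed like $y_u$, using the reference $p^*$ and the actual angle $\theta$. Its $H^1$ norm is controlled by $\|\theta_s\|$ and the reference.

Proposition 1 and Lemma 1, applied to (3), give constants $B_\nu$ such that

$$\sum_k\big|e^{ic_ukt}\hat y_u(k,t)-\hat y_u(k,0)\big|\le B_\nu,\qquad |\hat y_u^\circ(k,t)|\le\frac{B_\nu}{|k|} \tag{13}$$

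for $t\le t_{\nu+1}$. These constants work for all velocity changes of size at most $\delta$ and all inputs within the budget.

Take increasing powers of two $N_\nu$, and let $\mathbb K_\nu=\{\frac\pi\ell(n+\frac12):N_\nu\le n<2N_\nu\}$. The Rudin–Shapiro signs [14] satisfy $|\sum_{k\in\mathbb K_\nu}\pm e^{iks}|\le(2N_\nu)^{1/2}$ for all $s$. Add to $v_u(\cdot,0)$ the uniformly convergent series

$$\delta\sum_{\nu\ge1}2^{-\nu}(2N_\nu)^{-1/2}\sum_{k\in\mathbb K_\nu}\pm\sin ks .$$

Its modal amplitudes have $\ell^1(\mathbb K_\nu)$ norm $\ell\delta2^{-\nu}(N_\nu/2)^{1/2}$. Those of the original state have norm $o(N_\nu^{1/2})$ as $N_\nu\to\infty$, because they are square-summable. The two terms in (13) contribute at most $CB_\nu$. If each $N_\nu$ is large enough, then

$$\sum_{k\in\mathbb K_\nu}|\hat y_u(k,t)-\hat y_u^\circ(k,t)|\ge\tfrac12\ell\delta2^{-\nu}N_\nu^{1/2},\qquad t\le t_{\nu+1}.$$

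By Cauchy–Schwarz, the tracking error on $[t_\nu,t_{\nu+1}]$ is at least $C^{-1}\delta2^{-\nu}$, with $C$ independent of $\nu$. This exceeds $4^{-\nu}$ for large $\nu$. ∎

At an equilibrium, the same estimates apply to each individual state.

**Theorem 2.** *Let $c_1\ne c_2$ and fix a smooth equilibrium.*

*(i) If a bounded input makes $\mathcal E$ decay exponentially, then $x_u(0)\in\mathcal A$.*

*(ii) There is a constant $C$ such that every initial state and input satisfy $\mathcal J\ge C^{-1}\min\{1,\mathcal N\}$.*

*Proof.* Let $\mathcal I_\nu$ denote $\mathcal I$ on $[\nu,\nu+1]$. If $\mathcal E(\nu)\to0$, then (10) gives, coefficient by coefficient,

$$x_u(0)=-\sum_{\nu\ge0}\mathcal I_\nu\big(Mx+F\phi+\Gamma(\phi)+Q(x,\phi)\big). \tag{14}$$

(i) Let $\mathcal E_\nu=\sup_{[\nu,\nu+1]}\mathcal E$. On this interval, Proposition 1 gives $\|\phi\|_W\le C$. Then (7), with source $F\phi+\Gamma(\phi)$, gives $\|x\|_W\le C\mathcal E_\nu$. By (12), the $Q$-term has $\mathcal A$-norm at most $C\mathcal E_\nu$.

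The other three terms have $L^2$ norm at most $C\mathcal E_\nu$ and $\mathcal H$-norm at most $C$. Splitting their coefficients at $|k|=1/\mathcal E_\nu$ bounds their $\mathcal A$-norm by $C\mathcal E_\nu^{1/2}$. Thus (14) converges in $\mathcal A$.

(ii) We may assume $\mathcal J\le1$. Lipschitz dependence, relative to the equilibrium, gives $\|x\|_W+\|\phi\|_W\le C\mathcal J_\nu$ on $[\nu,\nu+1]$. Let $z'$ collect the linear terms of (14), and let $z''$ collect the others. By (12),

$$\|z'\|_{\mathcal H}\le C\mathcal J,\qquad \|z''\|_{\mathcal A}\le C\sum_\nu\mathcal J_\nu^2\le C\mathcal J^2 .$$

Hence $\mathcal N\le C\mathcal J$. ∎

**Remark 1.** These theorems do not contradict the conditional statement in [1]. They show that no controller can strengthen it to a tracking estimate that is uniform over an energy ball and has a uniform input bound.

## IV. Inner-Outer Loop Control Design

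We now attain the bound of Theorem 2. As in [1], the outer loop selects an angle and the inner loop supplies the moment. Our outer loop launches two waves of speed $c_r$ in opposite directions, and their collision produces the required unmatched wave.

Let $\beta(s)=g(\ell-s)(c_1^{-2}-c_2^{-2})$.

**Assumption 1.** The speeds satisfy $c_3=c_r\ne c_u$, the smooth equilibrium is bent ($\theta^*\not\equiv0$), and $0<|\beta(0)|<\frac12$.

The last condition holds, for example, if $g\neq0$ and the self-weight strains $|g|\ell/c_j^2$, $j=1,2$, are below $50\%$.

**Inner loop.** On $[0,T]$, let $\Theta_T$ be the Banach space of angles with $\phi(0,t)=0$ and

$$\|\phi\|_\Theta=\|\phi\|_W+\|\phi_{tt}-c_3^2\phi_{ss}\|_{L^2(\Omega)}<\infty .$$

Let $\Theta_T^0$ be the subspace where $\phi=\phi_t=0$ at $t=0$ and $t=T$. Given $\phi\in\Theta_T$, solve (8) for $x$ and apply

$$\tilde m(s,t)=c_3^2\phi_s(\ell,t)+\int_s^\ell\big[\phi_{tt}-c_3^2\phi_{ss}-H(\varepsilon)+H(\varepsilon^*)\big]\,ds'. \tag{15}$$

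If $\phi$ has the correct initial data, this input produces the angle $\theta^*+\phi$ exactly. By (6) and (7), on bounded sets,

$$\|x\|_W+\sup_t\mathcal E+\|\tilde m\|_{L^2(0,T;H^1)}\le C\big(\|x(0)\|+\|\phi\|_\Theta\big). \tag{16}$$

**Outer loop.** Order the components as $x=(x_u,x_r)$. Set $X_{\mathcal H}=\mathcal H\times L^2$ and $X_{\mathcal A}=\mathcal A\times L^2$, with the sum norms. Let $x^\phi$ solve $\mathcal Lx=F\phi$ with $x(0)=0$, and put $\Lambda\phi=x^\phi(T)$. By (7), (10) and (12), $\Lambda:\Theta_T\to X_{\mathcal H}$ is bounded.

We need one coefficient of $F$. Substituting $\phi=\alpha(s)f(t-\sigma s/c_j)$ gives

$$(F\phi)_j^\sigma=\sigma a_j\alpha f'+(\text{a smooth function of }s)\,f, \tag{17}$$

where

$$a_1=-c_1(1-\beta\cos\theta^*),\qquad a_2=c_2\beta\sin\theta^* .$$

Under Assumption 1, both $a_1$ and $a_2$ are nonconstant.

**Lemma 2.** *Under Assumption 1, $\Lambda:\Theta_T^0\to X_{\mathcal H}$ is onto for all large $T$.*

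*Proof.* We use the compactness-uniqueness method; see [15].

(1) *The range is closed and has finite codimension.* For $j=1,2$, choose $\alpha_j\in C_c^\infty(0,\ell)$ with $\int\alpha_ja_j\ne0$. For large $T$, choose $\chi_j\in C_c^\infty(0,T-\ell/c_j)$ whose translates by multiples of $2\ell/c_j$ sum to one. Consider

$$\phi_j=\alpha_j(s)(\chi_jh_j)(t-s/c_j),\qquad h_j(t)=\sum_kh_{j,k}e^{-ic_jkt},$$

with real antiperiodic functions $h_u\in H^2$ and $h_r\in H^1$. Both angles lie in $\Theta_T^0$. For $\phi_r$, this uses $c_r=c_3$.

Apply (10) with $c=c_j$. The term $a_j\alpha_j\chi_jh_j'$ from (17) can be integrated exactly, which gives

$$e^{ic_jkT}\,\widehat{(\Lambda\phi_j)_j}(k)=-2i\ell\Big(\int\alpha_ja_j\Big)k\,h_{j,k}+\hat\rho_j(k),\qquad \|\rho_j\|_{\mathcal H}\le C\|h_j\|_{H^1}.$$

The remainder bound follows from Lemma 1(a). The terms without $h_j'$ lie in $W_0$. The term with $h_j'$ in the minus equation lies in $W_{c_j}$. The coupling $(Mx)_j$ involves only family $j'$.

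We also have $\|(\Lambda\phi_u)_r\|\le C\|h_u\|_{H^1}$. Thus $(h_u,h_r)\mapsto\Lambda(\phi_u+\phi_r)$ is an invertible triangular operator from $H^2\times H^1$ to $X_{\mathcal H}$, plus a compact operator. This proves the claim.

(2) *A proper range would miss an eigenmode.* The ranges increase with $T$, since we can wait before acting. They therefore equal a fixed space $\mathcal R$ for large $T$. Since we can also wait afterwards, $\mathcal R$ is invariant under the flow of $\mathcal Lx=0$. This flow acts boundedly on $X_{\mathcal H}$ by (10) and (12).

Suppose $\mathcal R\ne X_{\mathcal H}$. The adjoint flow maps commute and preserve the finite-dimensional complexified annihilator of $\mathcal R$. They have a common eigenvector $\Psi\neq0$ there.

The matrix $M$ is skew-symmetric. Hence the generator is skew-adjoint on $L^2$, with domain $\mathcal H\times\mathcal H$ and compact resolvent. Its eigenvectors span a dense subspace of this domain, and thus of $X_{\mathcal H}$. The functional $\Psi$ can be nonzero on only one eigenspace. It follows that $\Psi=\langle\cdot,\psi\rangle_{L^2}$ for an eigenvector $\psi\ne0$, with eigenvalue $i\omega$.

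(3) *No eigenmode is missed.* Use the global velocity $V=Rv$ and force $N=RK\varepsilon$. Then $p_s=Z(\theta,N):=RK^{-1}R^TN+R\bar q$, and the linearized system is

$$V_t=\tilde N_s,\qquad A\tilde N_t+Z_\theta\phi_t=V_s.$$

With $d=[-\sin\theta^*\ \ \cos\theta^*]^T$, its coefficients are

$$A=c_1^{-2}I-(c_1^{-2}-c_2^{-2})dd^T,\qquad Z_\theta=-\begin{bmatrix}\cos\theta^*-\beta\cos2\theta^*\\(1-2\beta\cos\theta^*)\sin\theta^*\end{bmatrix}.$$

Write $\psi$ as $(V^\circ,\Pi)$ in these variables. Then

$$i\omega V^\circ=\Pi',\qquad i\omega A\Pi=(V^\circ)',\qquad V^\circ(0)=\Pi(\ell)=0.$$

In particular, $\omega\ne0$, $\Pi''=-\omega^2A\Pi$ and $\Pi'(0)=0$.

Pair the linearized system with $e^{i\omega t}\psi$. Since $\Psi(\Lambda\phi)=0$, we get $\iint e^{-i\omega t}\phi_tZ_\theta^T\bar\Pi=0$ for all $\phi\in C_c^\infty(\Omega)$. Therefore $Z_\theta^T\Pi\equiv0$.

Since $\theta^*(0)=0$ and $|\beta|<\frac12$, this identity yields

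$$\Pi_1(0)=0,\qquad |\Pi_2\sin\theta^*|\le C|\Pi_1|.$$

The first component of $A\Pi$ contains $\Pi_2$ only through $\Pi_2\sin\theta^*$. Hence $|\Pi_1''|\le C|\Pi_1|$, and Gronwall's inequality gives $\Pi_1\equiv0$. Then $\Pi$ vanishes on an interval where $\sin\theta^*\ne0$. By ODE uniqueness, $\Pi\equiv0$, so $\psi=0$. This is a contradiction. ∎

By the open mapping theorem, preimages under $\Lambda$ can be chosen with norm at most a constant times that of the target.

Fix a large multiple $T$ of $4\ell/c_u$, so that $e^{ic_ukT}=1$. By (7), (10) and (12), every solution of $\mathcal Lx=G$ satisfies

$$x(T)=(x_u(0)+\mathcal IG,\ 0)+\rho,\qquad \|\rho\|_{X_{\mathcal H}}\le C\big(\|x(0)\|+\|G\|_{L^1L^2}\big). \tag{18}$$

Lemma 2 can cancel $\rho$. The next lemma supplies the directions in $\mathcal A$.

**Lemma 3.** *Under Assumption 1, there are $k_0$, $C$, and a finite partition of $\{k\in\mathbb K:|k|\ge k_0\}$ into symmetric classes with the following property. If $z\in\mathcal A$ has its spectrum in one class, then some $\phi\in\Theta_T^0$ satisfies*

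$$\Lambda\phi=0,\qquad \|\phi\|_\Theta\le C\|z\|_{\mathcal A}^{1/2},\qquad \|\mathcal IQ(x^\phi,\phi)-z\|_{\mathcal A}\le\tfrac12\|z\|_{\mathcal A}.$$

*Proof.* By scaling, assume $\|z\|_{\mathcal A}=1$. Constants below are independent of $z$, of $k_0$, and of the separation parameter $L$ in step (4).

(1) *Two wave packets.* Choose an open interval on which $a_r$ and $a_r'$ do not vanish. Take smooth $\zeta_\pm$ compactly supported there, with $0\le\zeta_-\not\equiv0$ and $\zeta_+=1$ near $\operatorname{supp}\zeta_-$. Put $\alpha_\pm=c_r\zeta_\pm'/a_r$. Then

$$\zeta_+\alpha_-=\alpha_-,\qquad \zeta_-\alpha_+=0,\qquad \int\alpha_-=c_r\int\frac{\zeta_-a_r'}{a_r^2}\ne0. \tag{19}$$

Let $\xi_\pm=t\mp s/c_r$ and $\kappa_\pm=(c_u\pm c_r)/2\neq0$. The resonance identities are

$$c_ut-s=\kappa_+\xi_++\kappa_-\xi_-,\qquad c_ut+s=\kappa_-\xi_++\kappa_+\xi_-. \tag{20}$$

Choose $\chi_\pm\in C_c^\infty(\ell/c_r,T-\ell/c_r)$. Require that the translates of $\chi_-$ by multiples of $2\ell/c_u$ sum to one, and that $\chi_+=1$ within distance $2\ell/c_r$ of $\operatorname{supp}\chi_-$. This is possible because $T$ is large. Set

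$$b_0=\frac{4\ell\,b_u^{++}}{c_u}\int\alpha_-\neq0,\qquad A_k^+=|\hat z(k)|^{1/2},\qquad A_k^-=\frac{\hat z(k)}{b_0A_k^+},$$

with $A_k^-=0$ when $\hat z(k)=0$. Define the real functions

$$f_\pm(\xi)=\chi_\pm(\xi)\sum_k\frac{A_k^\pm}{-i\kappa_\pm k}\,e^{-i\kappa_\pm k\xi},\qquad \phi_\pm=\alpha_\pm(s)f_\pm(\xi_\pm).$$

Since $\|A^\pm\|_{\ell^2}\le C$, we have $\phi_\pm\in\Theta_T^0$ and

$$\|\phi_\pm\|_\Theta+\|f_\pm\|_{H^1}\le C,\qquad \|f_\pm\|\le Ck_0^{-1},\qquad \|f_\pm\|_\infty\le Ck_0^{-1/2}. \tag{21}$$

(2) *The linear response.* For each $\sigma$, consider

$$x^{[\sigma]}=\zeta_\sigma(s)f_\sigma'(\xi_\sigma)\,\mathbf e_r^\sigma+Y_\sigma(s)f_\sigma(\xi_\sigma),$$

where $\mathbf e_r^\sigma$ is a coordinate vector and $Y_\sigma$ has zero $(r,\sigma)$-component. The residual $\mathcal Lx^{[\sigma]}-F\phi_\sigma$ contains no $f_\sigma''$. Its $(r,\sigma)$-component contains no $f_\sigma'$, by (17) and the definition of $\alpha_\sigma$.

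In each other component $(j,\tau)$, the vector $Y_\sigma$ enters the coefficient of $f_\sigma'$ with the nonzero factor $1-\sigma\tau c_j/c_r$. We can therefore choose a smooth, compactly supported $Y_\sigma$ that cancels these coefficients. The residual is then a smooth function of $s$ times $f_\sigma(\xi_\sigma)$. Its $W_{\sigma c_r}$ norm is $O(k_0^{-1})$.

The sum $x^{\rm ap}=x^{[+]}+x^{[-]}$ vanishes near $\partial\Omega$. By (7), (18) and Lemma 1(a),

$$\|x^{\phi_++\phi_-}-x^{\rm ap}\|_W+\|\Lambda(\phi_++\phi_-)\|_{X_{\mathcal H}}\le Ck_0^{-1}.$$

Use Lemma 2 to add to $\phi_++\phi_-$ a correction of norm $O(k_0^{-1})$, so that the resulting $\phi$ satisfies $\Lambda\phi=0$. By (12),

$$\|\mathcal IQ(x^\phi,\phi)-\mathcal IQ(x^{\rm ap},\phi_++\phi_-)\|_{\mathcal A}\le Ck_0^{-1}.$$

(3) *The quadratic response.* We have

$$D_r^\tau(\phi_++\phi_-)=2\alpha_{-\tau}f_{-\tau}'+\tau c_r(\alpha_+'f_++\alpha_-'f_-).$$

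By (19), the only term of $Q(x^{\rm ap},\phi_++\phi_-)_u^\sigma$ with two differentiated profiles is $2b_u^{\sigma+}\alpha_-f_+'f_-'$.

Every other term contains an undifferentiated profile. If its two profiles travel in opposite directions, Lemma 1(b) bounds its contribution in $\mathcal A$ by $Ck_0^{-1}$. If they travel together, their product has $W_{\pm c_r}$ norm $O(k_0^{-1/2})$ by (21), and Lemma 1(a) applies. Dropping the derivatives of $\chi_\pm$ in $f_+'f_-'$ costs another $O(k_0^{-1})$, by Lemma 1(b).

Define the Schwartz function

$$\Upsilon(a,b)=\iint\alpha_-(s)\chi_-(\xi_-)\,e^{i(a\xi_++b\xi_-)}\,ds\,dt .$$

By (20), the coefficients of $\mathcal IQ(x^\phi,\phi)$ are, up to an $\ell^1$ error $O(k_0^{-1/2})$,

$$\begin{aligned}&2b_u^{++}\sum_{l,n}A_l^+A_n^-\,\Upsilon\big(\kappa_+(k-l),\ \kappa_-(k-n)\big)\\ &\quad-2b_u^{-+}\sum_{l,n}A_l^+A_n^-\,\Upsilon\big(\kappa_-k-\kappa_+l,\ \kappa_+k-\kappa_-n\big).\end{aligned}\tag{22}$$

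The choice of $\chi_-$ gives

$$\Upsilon\big(\kappa_+(k-l),\kappa_-(k-l)\big)=\mathbf 1_{k=l}\,\frac{2\ell}{c_u}\int\alpha_- .$$

Thus the terms $l=n$ of the first sum contribute exactly $\hat z(k)$.

(4) *Removing unwanted resonances.* Summed over $k$, the absolute values of the two kernels in (22) are at most

$$C(1+|l-n|)^{-2}\qquad\text{and}\qquad C(1+|\kappa_+^2l-\kappa_-^2n|)^{-2},$$

respectively. Suppose that all $l,n$ in the class satisfy

$$|l-n|>L\ \text{ if }l\ne n,\qquad |\kappa_+^2l-\kappa_-^2n|>L. \tag{23}$$

The row and column sums for the remaining terms are then $O(1/L)$. By Schur's test, these terms have $\ell^1$ norm at most $CL^{-1}\|A^+\|_{\ell^2}\|A^-\|_{\ell^2}$. The total error is at most $C(L^{-1}+k_0^{-1/2})$. Fix $L$, and then $k_0$, so that this is at most $\frac12$.

It remains to construct the classes. Join two distinct positive wave numbers if they violate (23) in either order. This graph has bounded degree, so a greedy coloring uses finitely many colors. Give $-k$ the color of $k$. After increasing $k_0$, condition (23) also holds for opposite signs. It holds for $l=n$ as well, because $\kappa_+^2-\kappa_-^2=c_uc_r>0$. ∎

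The two loops combine into a controller that samples the state at multiples of $T$.

**Theorem 3.** *Under Assumption 1, there are $\delta_0,\gamma,C>0$ such that every initial state with $\mathcal N\le\delta_0$ admits an input with*

$$\mathcal E(t)+\|\tilde m\|_{L^2(t,t+1;H^1)}\le C\mathcal Ne^{-\gamma t},\qquad t\ge0.$$

*Consequently, for these states,*

$$C^{-1}\mathcal N\le\inf_m\mathcal J\le C\mathcal N .$$

*Moreover, sufficiently small nonzero multiples of a disturbance $(x,\phi,\phi_t)(0)$ can be removed exponentially by a bounded input if and only if $\sum_k|\hat x_u(k,0)|<\infty$.*

*Proof.* The first sampling period reduces the state to size $\mathcal N^2$ in $X_{\mathcal A}$. Each later period contracts this norm by a fixed factor.

(1) *The first period.* Write $x_u(0)=z'+z''$ with $\|z'\|_{\mathcal H}+\|z''\|_{\mathcal A}^{1/2}\le2\mathcal N$. Solve $\phi_{tt}=c_3^2\phi_{ss}$ with the given angular data and $\phi(0,t)=\phi_s(\ell,t)=0$. Multiply the solution by a time cutoff that equals one near $0$ and zero near $T$. This gives an angle of $\Theta_T$-norm $O(\mathcal N)$.

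By (12), (18) and Lemma 2, we can add an element of $\Theta_T^0$ of norm $O(\mathcal N)$ so that the linearized solution ends at $(z'',0)$. By (12), (16) and (18), the nonlinear terms change this endpoint by $O(\mathcal N^2)$ in $X_{\mathcal A}$. Hence

$$\phi(T)=\phi_t(T)=0,\qquad \|x(T)\|_{X_{\mathcal A}}\le C\mathcal N^2 .$$

(2) *A later period.* Reset the time to zero. Suppose $\phi=\phi_t=0$ initially and $\delta=\|x(0)\|_{X_{\mathcal A}}\le1$. Let $z^{\rm hi}$ be the part of $x_u(0)$ with $|k|\ge k_0$, and let $n_0$ be the number of classes in Lemma 3. The restriction $z$ of $z^{\rm hi}$ to some class satisfies $\|z\|_{\mathcal A}\ge\|z^{\rm hi}\|_{\mathcal A}/n_0$.

Apply Lemma 3 to $-z$. It gives $\phi^{(1)}$ and $x^{(1)}=x^{\phi^{(1)}}$, both of norm $O(\delta^{1/2})$, with $x^{(1)}(T)=0$ and

$$\|z^{\rm hi}+\mathcal IQ(x^{(1)},\phi^{(1)})\|_{\mathcal A}\le\Big(1-\frac1{2n_0}\Big)\delta. \tag{24}$$

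For $\phi^{(2)}\in\Theta_T^0$, let $x^{(2)}$ solve

$$\mathcal Lx^{(2)}=F\phi^{(2)}+Q(x^{(1)},\phi^{(1)})+\Gamma(\phi^{(1)}),\qquad x^{(2)}(0)=x(0).$$

By (12) and (18),

$$x^{(2)}(T)=\big(z^{\rm hi}+\mathcal IQ(x^{(1)},\phi^{(1)}),\ 0\big)+\Lambda\phi^{(2)}+\rho .$$

Here $\rho$ includes the finitely many low modes, is independent of $\phi^{(2)}$, and satisfies $\|\rho\|_{X_{\mathcal H}}\le C\delta$. Choose $\phi^{(2)}$ of norm $O(\delta)$ with $\Lambda\phi^{(2)}=-\rho$.

Apply the inner loop to $\phi=\phi^{(1)}+\phi^{(2)}$. The true solution has $\|x\|_W\le C\delta^{1/2}$ by (16), and then $\|x-x^{(1)}\|_W\le C\delta$ by (7). The difference $x-x^{(1)}-x^{(2)}$ has zero initial data, and its image under $\mathcal L$ is

$$Q(x-x^{(1)},\phi)+Q(x^{(1)},\phi^{(2)})+\Gamma(\phi)-\Gamma(\phi^{(1)}).$$

By (12) and (18), its final value is $O(\delta^{3/2})$ in $X_{\mathcal A}$. For small $\delta$, (24) therefore gives

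$$\|x(T)\|_{X_{\mathcal A}}\le\Big(1-\frac1{4n_0}\Big)\delta,\qquad \phi(T)=\phi_t(T)=0.$$

(3) *Iteration.* By (16), the error and the input are $O(\mathcal N)$ during the first period and $O(\delta^{1/2})$ during each later one. The successive values of $\delta$ decay geometrically from $C\mathcal N^2$. This proves the exponential estimate and the upper bound on the cost. The lower bound is Theorem 2(ii).

If $x_u(0)\in\mathcal A$, then $\mathcal N$ tends to zero as the disturbance is scaled down. If $x_u(0)\notin\mathcal A$, Theorem 2(i) excludes every nonzero multiple. ∎

**Remark 2.** Delete the nonlinear terms from step (1) and from the proof of Theorem 2(ii). The same arguments show that, under Assumption 1, the linearized rod has finite cost exactly when $x_u(0)\in\mathcal H$. The space $\mathcal A$ contains every pair with $\sum|k|^{2a}|\hat z(k)|^2<\infty$ for some $a>\frac12$, but not every such pair with $a=\frac12$. Thus resonance lowers the critical regularity of velocity and strain from one derivative to half a derivative, and no bounded input lowers it further.

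## V. Case Study

*Setup.* Consider a homogeneous rod satisfying Assumption 1. It starts in the equilibrium shape, with zero angular velocity and a small translational velocity. Write $k_n=\frac\pi\ell(n+\frac12)$. All statements below follow from the theorems.

*A blow on part of the rod.* Let the velocity equal $\delta\neq0$ on an interior interval and zero elsewhere. If the blow is along the director $R\bar q$, then $x_u(0)=0$, and it can be removed exponentially at cost of order $|\delta|$. If the blow is transverse, then $x_u(0)$ is discontinuous and lies outside $\mathcal A$. No bounded input removes it exponentially, however small it is.

*A power-law spectrum.* Let $v_2=0$ and $v_1=\delta\sum_{n\ge1}n^{-a}\sin k_ns$, with $a>\frac12$ and $\delta>0$ small depending on $a$.

| Exponent | Finite cost for the linearized rod | Exponential regulation of the nonlinear rod by a bounded input |
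|---|---|---|
| $\frac12<a\le1$ | no | no |
| $1<a\le\frac32$ | no | yes |
| $a>\frac32$ | yes | yes |

*Smooth disturbances.* For $v_1=\delta\sin ks$ with $k\in\mathbb K$ positive, formula (9) gives an optimal cost of order $\min\{k\delta,\sqrt\delta\}$, uniformly in $k$ for small $\delta$.

For $v_1=\delta N^{-1/2}\sum_{n=N}^{2N-1}\sin k_ns$, one part of any decomposition in (9) carries at least half of the $\ell^1$ mass on this block. Hence $\mathcal N$ is of order $\min\{N\delta,\ N^{1/4}\sqrt\delta\}$. Taking $\delta=N^{-1/2}$ gives smooth states whose error tends to zero while their optimal cost stays bounded below.

## VI. Conclusion

For planar Cosserat rods with unequal translational speeds and moments in $L^2_{\rm loc}(H^1)$, no input budget guarantees any tracking rate on an energy ball. Under Assumption 1, the local threshold for exponential regulation is absolute summability of the unmatched modal amplitudes, and (9) gives the optimal cost up to constants when it is small.

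The matching controller is local and uses a distributed moment. We have not treated large disturbances, straight or weightless equilibria, or finitely many chambers, although the lower bounds apply in those cases. Moments rougher than $H^1$ in arc length lie outside both results.
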